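# Minimax Rates of Optimal Transport Map Estimation between General Distributions: A Phase Transition at the Morse–Sard Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a smooth optimal transport (OT) map can be estimated when nothing is assumed about the source distribution except its tails. We consider convex potentials of Hölder smoothness $s\ge2$ in dimension $d\ge2$, throughout the Donsker range $s>d/2$. We assume no Poincaré inequality, no density bound, no condition on the support and no strong convexity. Up to logarithmic factors, the minimax $L^1$ risk from $n$ observations is
$$n^{-1/4}\quad\text{if } s\le d,\qquad\qquad n^{-\frac{s-1}{2s+3d-4-d^2/s}}\quad\text{if } s>d .$$
Additional smoothness is therefore useless until $s$ reaches the threshold of the Morse–Sard theorem, and beyond it the exponent increases to $1/2$. We obtain the rate in every $L^p$ for sub-Weibull sources, and show that finitely many moments suffice in $L^1$. The upper bound is attained by a new estimator built from monotone transforms of the semi-dual objective, whose analysis replaces the Poincaré inequality by a quantitative Sard theorem. The lower bound combines a Whitney arc with moment matching.

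## 1 Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$. The Monge problem asks for a map $T$ with $T_\#P=Q$ that minimizes $\int|x-T(x)|^2\,P(dx)$. When $P$ has a density and both measures have second moments, the solution is the gradient of a convex potential $\varphi_0$ (Brenier, 1991). These maps define multivariate ranks (Chernozhukov et al., 2017) and model the evolution of cell populations (Schiebinger et al., 2019). In such applications $\nabla\varphi_0$ must be estimated from $n$ draws from $P$ and $N$ draws from $Q$. In this introduction we take $n=N$, report unsquared errors and ignore logarithms.

Hütter and Rigollet (2021) found the minimax rate $n^{-(s-1)/(2s+d-4)}$ for strongly convex $C^s$ potentials, when $P$ has a density bounded above and below on a regular domain. Manole et al. (2024) and Balakrishnan and Manole (2025) obtained this rate for plug-in estimators between smooth positive densities. Divol et al. (2022) replaced the density conditions by a Poincaré inequality and treated general function classes.

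Ding, Li and Xue (2024) set out to bring this theory to the generality of Brenier's theorem. They allowed sub-Weibull and polynomial tails, and removed strong convexity with a sieve estimator. For an otherwise arbitrary source, their best rate is $n^{-1/4}$, however smooth the potential is. Their faster rates for Donsker classes assume a Poincaré-type inequality, and they give no lower bounds.

Later work has concentrated on rough maps. Cazelles et al. (2026) obtain the $L^1$ rate $n^{-1/(4d)}$ for compactly supported sources with bounded density. Letrouit and Manole (2026) prove sharp stability bounds for uniformly or compactly supported log-concave sources. To our knowledge, it has remained open whether higher-order smoothness improves on $n^{-1/4}$ for general sources, and by how much. The question matters because distributions with clusters or thin bridges have no useful Poincaré constant.

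### Main Contributions

1. **The minimax rate for general sources.** Corollary 3.3 gives the rate $(n\wedge N)^{-1/(2(p\vee q))}$ in $L^p(P)$, for an explicit $q=q(s,d)\in(1,2]$. The critical exponent satisfies $q<2$ exactly when $s>d$. The gain from smoothness thus appears only for $p<2$, and the customary $L^2$ loss cannot detect it.

2. **An estimator that needs no Poincaré inequality.** We compare two candidate potentials through monotone transforms of their difference. Proposition 4.1 supplies a transform of small range that detects small gradients, simultaneously for all $P$. This leads to the upper bounds in Theorem 3.1.

3. **A matching lower bound.** Theorem 3.2 uses a source in which most of the estimation error arises on a long folded curve. The flow of mass along the curve is the sum of many small local flows, and moment matching hides this sum. The bound holds even when one of the two distributions is known.

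Several ingredients are classical. The sieve conjugate comes from Ding et al. (2024), and estimation by pairwise comparison from Birgé (1983) and Yatracos (1985). Level sets of a difference of potentials appear in the uniqueness proof of McCann (1995). The bound on near-critical values is due to Yomdin (1983), and our curve is a finite version of the arc of Whitney (1935). Moment matching follows Lepski et al. (1999); Niles-Weed and Rigollet (2022) applied it to Wasserstein distances.

### Organization

Section 2 gives the model and the cited tools, Section 3 the main results, and Section 4 the substitute for Poincaré-type inequalities. Section 5 concludes. The proofs are in Appendices A and B.

### Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $\langle x\rangle=1+|x|$, and $e_1,\dots,e_d$ for the standard basis. Let $k$ be the largest integer strictly below $s$. The norm $\|f\|_{C^s(B)}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model and on $p$. We put $\bar n=n\wedge N\ge3$, and a subscript $\log$ allows a fixed power of $\log\bar n$.

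## 2 Preliminaries

### 2.1 The Statistical Model

Fix $d\ge2$, $s\ge2$ with $s>d/2$, $a\ge2$ and $\beta>0$. Define
$$\mathcal F=\{\varphi:\mathbb R^d\to\mathbb R\text{ convex}:\ \|\varphi\|_{C^s(B(0,R))}\le\beta R^a\text{ for all }R\ge1\}.$$
We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_N\sim Q=(\nabla\varphi_0)_\#P$, where $\varphi_0\in\mathcal F$. Their empirical measures are $\mathbb P_n$ and $\mathbb Q_N$. The source belongs to one of the classes
$$\mathcal W(\theta,K)=\{P:P(|X|\ge t)\le2e^{-(t/K)^\theta}\ \forall t>0\},\qquad \mathcal M(m,K)=\{P:\mathbb E_P|X|^m\le K^m\}.$$
Under our assumptions $P$ and $Q$ have second moments. Hence $\nabla\varphi_0$ is the unique OT map, whether or not $P$ has a density (Villani, 2003, Theorem 2.12). The minimax risk over a class $\mathcal P$ of sources is
$$\mathcal R_p(\mathcal P)=\inf_{\hat T}\ \sup_{P\in\mathcal P,\ \varphi_0\in\mathcal F}\mathbb E\|\hat T-\nabla\varphi_0\|_{L^p(P)} .$$
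Three exponents will be used:
$$\gamma=\frac ds\in(0,2),\qquad \rho=\frac{(s-d)_+}{s-1}\in[0,1),\qquad q=2-\rho\Big(1-\frac\gamma2\Big)\in(1,2].\tag{2.1}$$

### 2.2 Classical Tools

**(T1)** (Yomdin, 1983; Yomdin and Comte, 2004.) Let $f$ be a polynomial of degree at most $k$, $B$ a ball of radius $r$, and $\varepsilon>0$. Then $f(\{x\in B:|\nabla f(x)|\le\varepsilon\})$ is covered by $C(d,k)$ intervals of length $\varepsilon r$.

**(T2)** (Whitney extension; Stein, 1970, Chapter VI, Theorem 4.) Consider a $k$-jet on a closed set, bounded by $C_0$. Suppose its Taylor remainders for derivatives of order $j\le k$ are at most $C_0|x-x'|^{s-j}$. Then it extends to a function with $C^s(\mathbb R^d)$ norm at most $C(d,s)C_0$.

**(T3)** (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.7.5 and 2.14.2.) For $R\ge1$, the unit ball of $C^s(B(0,R))$ has sup-norm $\eta$-entropy $\lesssim R^d\eta^{-\gamma}$. Monotone functions $\mathbb R\to[0,v]$ have $\eta$-bracketing entropy $\lesssim v/\eta$ in $L^2$ of any probability measure. For a class $\mathcal G$ with envelope $F$,
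$$\mathbb E\|\mathbb P_n-P\|_{\mathcal G}\lesssim n^{-1/2}\int_0^{\|F\|_{L^2(P)}}\sqrt{1+\log\mathcal N_{[\,]}(\eta,\mathcal G,L^2(P))}\,d\eta .$$

**(T4)** (Hilbert ordering; Butz, 1971.) The set $\{0,\dots,2^J-1\}^d$ can be listed from $0$ to $(2^J-1)e_1$ so that consecutive points are lattice neighbors and every dyadic subcube is listed consecutively.

## 3 Main Results

### 3.1 Overview of the Estimator

Define the sieve conjugate $\varphi^\dagger(y)=\sup_{|x|\le\bar n+1}\{\langle x,y\rangle-\varphi(x)\}$. The semi-dual estimator prefers $\varphi$ to $\psi$ when $\mathbb P_n(\psi-\varphi)-\mathbb Q_N(\varphi^\dagger-\psi^\dagger)$ is positive. We apply a common monotone transform to the two differences.

Let $\mathcal U_v$ be the set of nondecreasing $1$-Lipschitz functions $u:\mathbb R\to[0,v]$. Set
$$\mathcal D(\psi)=\sup_{\varphi\in\mathcal F}\ \sup_{1/\bar n\le v\le1}\ \sup_{u\in\mathcal U_v}\frac{\mathbb P_n\,u(\psi-\varphi)-\mathbb Q_N\,u(\varphi^\dagger-\psi^\dagger)}{v^{1-\gamma/2}},\qquad \hat\varphi\in\arg\min_{\psi\in\mathcal F}\mathcal D(\psi).\tag{3.1}$$
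The class $\mathcal F$ is compact under locally uniform convergence, and $\mathcal D$ is continuous in $\psi$ and in the data. A measurable minimizer therefore exists. It does not depend on $p$ or on the tail parameters.

### 3.2 Minimax Rates for General Distributions

**Theorem 3.1.** The estimator (3.1) satisfies
$$\mathbb E\|\nabla\hat\varphi-\nabla\varphi_0\|_{L^p(P)}\lesssim_{\log}\bar n^{-\frac1{2(p\vee q)}}$$
uniformly over $\varphi_0\in\mathcal F$ and $P$, in each of the following cases.

**(i).** $P\in\mathcal W(\theta,K)$ and $1\le p<\infty$.

**(ii).** $P\in\mathcal M(m,K)$, $1\le p<q$ and $m>p(aq+d)/(q-p)$.

**Theorem 3.2.** Let $r>0$, and let $\mathcal P_r$ be the class of absolutely continuous distributions on $B(0,r)$. For $1\le p<\infty$,
$$\mathcal R_p(\mathcal P_r)\gtrsim_{\log}\bar n^{-\frac1{2(p\vee q)}} .$$
The bound persists if $P$ is known and $N\le n$, or if $Q$ is known and $n\le N$.

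Both tail classes contain $\mathcal P_r$ for small $r$, so the two theorems match.

**Corollary 3.3.** In both cases of Theorem 3.1, $\mathcal R_p\asymp_{\log}\bar n^{-1/(2(p\vee q))}$. In particular,
$$\mathcal R_1\asymp_{\log}\begin{cases}\bar n^{-1/4},& d/2<s\le d,\\[2pt] \bar n^{-\frac{s-1}{2s+3d-4-d^2/s}},& s>d.\end{cases}$$

| | Source, apart from tails | Strong convexity | Rate in $L^1(P)$ |
|---|---|---|---|
| Hütter and Rigollet (2021) | density bounds, regular support | required | $n^{-\frac{s-1}{2s+d-4}}$ |
| Ding et al. (2024), Theorem 3.8 | Poincaré-type inequality | required | $n^{-\frac{s}{2s+d}}$ |
| Ding et al. (2024), Theorem 3.16 | arbitrary | not required | $n^{-1/4}$ |
| Corollary 3.3 (minimax) | arbitrary | not required | $n^{-\frac{s-1}{2s+3d-4-d^2/s}}$ |

*Table 1: Rates for $s>d$ and light tails. The first three rows are implied by $L^2$ bounds.*

**Remark 3.4 (Comments to Corollary 3.3).** In the plane, the $L^1$ rate is $\bar n^{-s/(2s+4)}$ for all $s\ge2$. In every dimension, its exponent tends to $1/2$ as $s\to\infty$. For $p>q$ the risk is dominated by a mass of order $\bar n^{-1/2}$ that is sent to the wrong cluster, an effect familiar from empirical Wasserstein distances (Fournier and Guillin, 2015). The new content is the range $p<q$, which describes the error on the bulk of the source.

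### 3.3 The Role of Strong Convexity

The rate of Hütter and Rigollet (2021) is not restored by assuming that the map is bi-Lipschitz.

**Theorem 3.5.** There is $\alpha=\alpha(s,d,\beta,r)>0$ such that, if $\mathcal F$ is restricted to $\alpha$-strongly convex potentials, then
$$\mathcal R_1(\mathcal P_r)\gtrsim_{\log}\bar n^{-\frac1{2(2-\rho)}}.$$

**Remark 3.6 (Comments to Theorem 3.5).** For $d/2<s\le d$, the minimax rate thus remains $\bar n^{-1/4}$ under strong convexity. For $s>d$ the lower bound is $\bar n^{-(s-1)/(2s+2d-4)}$, and we do not know whether it is attained on this subclass.

## 4 A Substitute for Poincaré-type Inequalities

### 4.1 Limits of Variance Bounds

Earlier fast rates control $\mathrm{Var}_P(f)$ by $\|\nabla f\|^2_{L^2(P)}$, possibly with a logarithmic loss, for differences $f$ of potentials. Such a bound is a quantitative restriction on $P$.

For example, take a smooth positive density on $\mathbb R$, bounded by $Ce^{-x^2}$, such that $P([2j,2j+1])\le e^{-j^3}$ and $P([2j+1,2j+2])\ge e^{-Cj^2}$ for large $j$. Let $f_j$ be the translate of a fixed smooth step that rises from $0$ to $1$ across $[2j,2j+1]$. Then $\mathrm{Var}_P(f_j)\gtrsim e^{-Cj^2}$, whereas $\|f_j'\|_{L^2(P)}^2\lesssim e^{-j^3}$.

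Proposition 4.2(i) of Ding et al. (2024) therefore needs more than its stated hypotheses of local density bounds and a regular connected support. Their rate theorems take the inequality as an assumption, so the example does not contradict them.

### 4.2 An Inequality Valid for Every Source

We do not bound the variance of $f$. We replace $f$ by a transform $u(f)$ whose range is small.

**Proposition 4.1.** Let $\|f\|_{C^s(B(0,2))}\le1$ and $0<\varepsilon\le1$. There is $u\in\mathcal U_{\varepsilon^\rho}$ such that, for all $x\in B(0,1)$,
$$|\nabla f(x)|^2\,\mathbf 1\{|\nabla f(x)|\le\varepsilon\}\le C(d,s)\Big[u\big(f(x)\big)-u\big(f(x)-\tfrac12|\nabla f(x)|^2\big)\Big].$$

The inequality is pointwise, so it can be integrated against any measure. One consequence is a stability bound that is uniform in the source.

**Proposition 4.2.** For every probability measure $P$ on $B(0,1)$ and all $\varphi_0,\varphi_1\in\mathcal F$,
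$$\|\nabla\varphi_0-\nabla\varphi_1\|_{L^1(P)}\lesssim \mathrm{TV}\big((\nabla\varphi_0)_\#P,(\nabla\varphi_1)_\#P\big)^{\frac1{2-\rho}} .$$
The exponent cannot be increased, even for bi-Lipschitz maps.

**Remark 4.3 (Comments to Proposition 4.1).** An error of size $\varepsilon$ on the bulk of $P$ contributes about $\varepsilon^2$ to the numerator of (3.1), for a transform of range $v=\varepsilon^\rho$. The uniform sampling error over such transforms is $v^{1-\gamma/2}\bar n^{-1/2}$. Equating the two gives $\varepsilon^q=\bar n^{-1/2}$. A test between two fixed potentials would not incur the entropy factor $v^{-\gamma/2}$. Theorem 3.2 shows that no estimator avoids it.

## 5 Conclusion

For Hölder potentials in the Donsker range, we have found the minimax rate of OT map estimation under tail conditions alone, up to logarithms. The rate is governed by the size of the set of near-critical values of a $C^s$ function, together with the entropy of the class.

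We have not optimized the logarithms or the moment threshold, and we make no claim that (3.1) can be computed efficiently. The range $s\le d/2$ is not treated, and the strongly convex subclass with $s>d$ is only bracketed by Theorems 3.1 and 3.5.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Proposition 4.1

Let $\Sigma=\{x\in B(0,1):|\nabla f(x)|\le\varepsilon\}$ and $E=f(\Sigma)+[-\varepsilon^2,0]$. Following Yomdin, we show that $\mathrm{Leb}(E)\le C\varepsilon^\rho$ for some $C\ge1$. This is trivial if $s\le d$.

If $s>d$, put $h=\varepsilon^{1/(s-1)}$ and cover $B(0,1)$ by $O(h^{-d})$ balls of radius $h$ centered in it. On each ball, the Taylor polynomial of degree $k$ approximates $f$ within $O(h^s)$, and its gradient approximates $\nabla f$ within $O(\varepsilon)$. Since $\varepsilon^2\le\varepsilon h=h^s$, (T1) shows that each ball contributes $O(1)$ intervals of length $O(h^s)$ to $E$. Hence $\mathrm{Leb}(E)\lesssim h^{s-d}=\varepsilon^\rho$.

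Take $u(t)=\mathrm{Leb}(E\cap(-\infty,t])/C$. The bracket in the proposition equals $|\nabla f(x)|^2/(2C)$ on $\Sigma$ and is nonnegative elsewhere. ∎

### A.2 Proof of Theorem 3.1

In both cases $P$ has a bounded moment of some order $m>2a+d>d+a\gamma$. We may write $Y_j=\nabla\varphi_0(X_j')$, where the $X_j'$ are i.i.d. from $P$ with empirical measure $\mathbb P_N'$.

**Step 1: localizing the conjugate.** For $\psi\in\mathcal F$, let
$$f_\psi=\psi-\varphi_0,\qquad \underline f_\psi(x)=\min_{|z|\le1}\{\psi(x+z)-\varphi_0(x)-\langle\nabla\varphi_0(x),z\rangle\}\le f_\psi(x).$$
Let $|x|\le\bar n$ and $y=\nabla\varphi_0(x)$. Convexity gives $\varphi_0^\dagger(y)=\langle x,y\rangle-\varphi_0(x)$, while $\psi^\dagger(y)\ge\langle x+z,y\rangle-\psi(x+z)$ for $|z|\le1$. Therefore
$$(\varphi_0^\dagger-\psi^\dagger)(\nabla\varphi_0(x))\le\underline f_\psi(x).\tag{A.1}$$

**Step 2: a basic inequality.** Define
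$$Z=\mathbb P_N'(|x|>\bar n)+\sup_{\psi,v,u}v^{\gamma/2-1}\Big(|(\mathbb P_n-P)u(f_\psi)|+|(\mathbb P'_N-P)u(\underline f_\psi)|\Big),$$
where $\psi\in\mathcal F$, $v\in[1/\bar n,1]$ and $u\in\mathcal U_v$. By (A.1), for all such $\psi,v,u$,
$$0\le P[u(f_\psi)-u(\underline f_\psi)]\le \mathbb P_nu(\psi-\varphi_0)-\mathbb Q_Nu(\varphi_0^\dagger-\psi^\dagger)+v^{1-\gamma/2}Z.\tag{A.2}$$
Applying (A.2) to $t\mapsto v-u(-t)$, which also lies in $\mathcal U_v$, gives
$$\mathbb P_nu(\varphi_0-\psi)-\mathbb Q_Nu(\psi^\dagger-\varphi_0^\dagger)\le v^{1-\gamma/2}Z.$$
Thus $\mathcal D(\hat\varphi)\le\mathcal D(\varphi_0)\le Z$. Now (A.2) with $\psi=\hat\varphi$ yields
$$P[u(f_{\hat\varphi})-u(\underline f_{\hat\varphi})]\le2v^{1-\gamma/2}Z\qquad\text{for all }v\in[1/\bar n,1],\ u\in\mathcal U_v.\tag{A.3}$$

**Step 3: the empirical process.** We claim that $\mathbb EZ\lesssim\bar Z:=\bar n^{-1/2}\log\bar n$.

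Fix $v$, a dyadic $R\ge2$ and the shell $A_R=\{R/2\le\langle x\rangle<R\}$. On $A_R$ we have $|\underline f_\psi-\underline f_{\psi'}|\le\sup_{B(0,R)}|\psi-\psi'|$. By (T3), $\mathcal F$ has an $\eta$-net in this norm with log-cardinality $\lesssim R^{d+a\gamma}\eta^{-\gamma}$.

For each $\psi'$ in the net, cover $\mathcal U_v$ by $\eta$-brackets in $L^2$ of the law of $\underline f_{\psi'}$ under $P(\cdot\mid A_R)$. Compose them with $\underline f_{\psi'}$ and widen them by $\eta$ on each side. Since $u$ is $1$-Lipschitz, this gives brackets of $L^2(P)$ size $3\eta\sqrt{P(A_R)}$ for the functions $u(\underline f_\psi)\mathbf 1_{A_R}$. Hence
$$\mathbb E\sup_{\psi,u}|(\mathbb P_N'-P)u(\underline f_\psi)\mathbf 1_{A_R}|\lesssim\sqrt{\frac{P(A_R)}N}\int_0^v\sqrt{R^{d+a\gamma}\eta^{-\gamma}+v/\eta}\;d\eta\lesssim\frac{R^{(d+a\gamma-m)/2}\,v^{1-\gamma/2}}{\sqrt N}.$$
This is summable over dyadic $R$. The same argument applies to $f_\psi$ and $\mathbb P_n$. Since $\mathcal U_v$ increases with $v$, it suffices to sum over $O(\log\bar n)$ dyadic values of $v$. Finally $P(|x|>\bar n)\lesssim1/\bar n$, and the claim follows.

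**Step 4: the error on one cube.** Partition $\mathbb R^d$ into cubes $C_i$ of diameter one with centers $x_i$. Put $W_i=C\langle x_i\rangle^a$ and $f_i=f_{\hat\varphi}/W_i$. Choose $C\ge1$ so large that, on $B(x_i,2)$, we have $\|f_i\|_{C^s}\le1$ and $|\nabla f_i|\le1$, and $\nabla\hat\varphi$ is $W_i$-Lipschitz. Taking $z=-\nabla f_i(x)$ in Step 1 gives
$$\underline f_{\hat\varphi}/W_i\le f_i-\tfrac12|\nabla f_i|^2\quad\text{on }C_i.$$

Let $\varepsilon\in[1/\bar n,1]$, so that $\varepsilon^\rho\in[1/\bar n,1]$. Take $u$ from Proposition 4.1 for $f_i$, and apply (A.3) to $u(\cdot/W_i)\in\mathcal U_{\varepsilon^\rho}$. The integrand in (A.3) is nonnegative everywhere, so
$$\int_{C_i}|\nabla f_i|^2\,\mathbf 1\{|\nabla f_i|\le\varepsilon\}\,dP\lesssim\varepsilon^{2-q}Z .$$
Splitting according to $\varepsilon/2<|\nabla f_i|\le\varepsilon$, we get, for every $\varepsilon_0\ge1/\bar n$,
$$\mathbb E\int_{C_i}|\nabla f_i|^p\,dP\lesssim\varepsilon_0^pP(C_i)+\bar Z\sum_{\varepsilon\text{ dyadic},\ \varepsilon_0\le\varepsilon\le1}\varepsilon^{p-q}.\tag{A.4}$$

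**Step 5: summing over cubes.** If $p<q$, choose $\varepsilon_0=(\bar Z/P(C_i))^{1/q}$ for each cube of positive mass. Then
$$\mathbb E\|\nabla f_{\hat\varphi}\|_{L^p(P)}^p\lesssim\bar Z^{p/q}\sum_iW_i^pP(C_i)^{1-p/q}.$$
There are $O(R^d)$ cubes with $\langle x_i\rangle\asymp R$, of total mass $O(R^{-m})$. By Hölder's inequality they contribute $O(R^{ap+dp/q-m(1-p/q)})$ to the sum. This is summable over dyadic $R$ when $m>p(aq+d)/(q-p)$. Jensen's inequality now proves (ii), and also (i) for $p<q$.

If $p\ge q$, choose $\varepsilon_0=1/\bar n$, so that (A.4) is $O(\bar Z\log\bar n)$. Sum this over the cubes within distance $(C\log\bar n)^{1/\theta}$ of the origin. The remaining cubes contribute $O(1/\bar n)$, because $|\nabla f_{\hat\varphi}|\lesssim\langle x\rangle^a$ and $P$ is sub-Weibull. This completes (i). ∎

### A.3 Proof of the Inequality in Proposition 4.2

Take conjugates over $B(0,2)$, and let $F=\varphi_0^\dagger-\varphi_1^\dagger$. On $B(0,1)$, the proof of (A.1) gives $F\circ\nabla\varphi_0\le\underline f_{\varphi_1}$. Exchanging the two potentials gives $F\circ\nabla\varphi_1\ge f_{\varphi_1}$. Hence $P[u(f_{\varphi_1})-u(\underline f_{\varphi_1})]\le v\,\mathrm{TV}$ for every $u\in\mathcal U_v$.

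Step 4 then gives $\|\nabla f_{\varphi_1}\|_{L^1(P)}\lesssim\varepsilon_0+\varepsilon_0^{\rho-1}\mathrm{TV}$ for all $\varepsilon_0>0$, and we optimize over $\varepsilon_0$. Sharpness is proved in Section B.4. ∎

## Appendix B: Proofs of the Lower Bounds

Our sources lie in a ball whose radius depends only on $d$, and our potentials satisfy $\|\varphi\|_{C^s(B(0,R))}\lesssim R^2$. A fixed dilation of the source and a fixed multiple of the potential place them in $\mathcal P_r$ and $\mathcal F$. This changes the risk by a constant factor, so we ignore these normalizations.

We use the following testing bound. If nonnegative statistics satisfy $\mathcal L_0+\mathcal L_1\ge\Delta$, then for any two laws of the data,
$$\mathbb E_0\mathcal L_0+\mathbb E_1\mathcal L_1\ge\Delta(1-\mathrm{TV}).\tag{B.1}$$
Throughout, $J$ is a large integer, $o(1)$ refers to $J\to\infty$, and
$$s_0=s\wedge d\ge2,\qquad h=J^{-1}2^{-Jd/s_0},\qquad\varepsilon=J^{-3}h^{s-1},\qquad \mathbf 1=(1,\dots,1),\qquad e=\mathbf 1/\sqrt d.$$

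### B.1 A Long Curve

**Lemma B.1.** There is a simple lattice polygon $\Pi\subset[0,S]^d$ from $0$ to $Se_1$, with $S\le1/h$ and length $\asymp2^{Jd}$, whose arclength distance satisfies $d_\Pi(x,x')\lesssim|x-x'|+|x-x'|^{s}$.

*Proof.* Start from the ordering (T4). Say that the gap between the integers $i-1$ and $i$ has level $j$ if $2^j$ exactly divides $i$. On every axis, stretch each gap of level $j$ to length $\lceil2^{jd/s_0}\rceil$, and join consecutive points. The side length is $S=\sum_{j<J}2^{J-1-j}\lceil2^{jd/s_0}\rceil\le1/h$.

An edge across a gap of level $i$ joins different dyadic blocks of side $2^i$. The length inside a block of side $2^j$ is therefore at most $\sum_{i<j}2^{(j-i)d}\lceil2^{id/s_0}\rceil\lesssim2^{jd}$. As there are $2^{Jd}-1$ edges, the total length is $\asymp2^{Jd}$.

Suppose the smallest block containing two distinct vertices $b,b'$ has side $2^{j+1}$. A gap of level $j$ separates them, so $d_\Pi(b,b')\lesssim2^{jd}\le|b-b'|^{s_0}\le|b-b'|^s$.

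Now let $x,x'$ lie on different edges. Suppose first that both edges cross the same gap of the same axis, of level $j$. Their endpoints $b\ne b'$ on one side of the gap satisfy $|b-b'|\le|x-x'|$. At least $2^{jd}-1$ edges lie between the two, and each of the two has length at most $2^{jd}$. Thus $d_\Pi(x,x')\lesssim d_\Pi(b,b')\lesssim|x-x'|^s$.

Otherwise, each of $x,x'$ is within $|x-x'|$ of an endpoint of its own edge, and the bound for vertices applies. ∎

Fix a smooth simple arc that runs radially from $2e$ to $8e$, continues outside $B(0,8)$ to $-8e$, and returns radially to $-2e$. Both radial pieces are traversed in the direction $e$. Choose the arc so that some ball $B(x^\circ,2d)$, disjoint from $B(0,8)$, meets it exactly in a diameter traversed in the direction $e_1$.

Replace the segment $[x^\circ,x^\circ+hSe_1]$ by $x^\circ+h\Pi$. Round every corner within distance $h/4$ using a fixed smooth template. The resulting unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^d$ satisfies
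$$\ell\asymp h2^{Jd},\qquad|\Gamma^{(j)}|\lesssim_j h^{1-j}\ \ (j\ge1),\qquad|t-t'|\lesssim|\Gamma(t)-\Gamma(t')|+h^{1-s}|\Gamma(t)-\Gamma(t')|^s.\tag{B.2}$$

Within the inserted polygon, the last bound is Lemma B.1. It extends to the whole diameter, because the polygon makes an angle of at least $\pi/2$ with each adjoining straight piece. For the other pairs, use that arclength and distance are comparable on the fixed arc, and that $\ell\lesssim h^{1-s}$. Rounding changes distances by bounded factors, since disjoint lattice edges are at least $h$ apart. We prolong $\Gamma$ linearly a little beyond its ends.

**Lemma B.2.** Let $V$ be a smooth vector field along $\Gamma$ with $|V^{(j)}|\lesssim\varepsilon h^{-j}$ for $0\le j\le k+1$, and let $A(t)=\int_0^t\langle V,\Gamma'\rangle$. There is $g$ with $\|g\|_{C^s(\mathbb R^d)}\lesssim J^{-3}$ and $\nabla g(\Gamma(t))=V(t)$. If $V$ vanishes near $t$, then $g\equiv A(t)$ near $\Gamma(t)$.

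*Proof.* Let $c$ be small and let $x$ be within $2ch$ of $\Gamma([0,\ell])$. By (B.2), the parameters with $|\Gamma(t)-x|\le2ch$ lie in an interval of length $O(ch)$. On that interval, the second derivative of $|\Gamma(t)-x|^2/2$ is at least $1/2$. The nearest-point parameter $t(x)$ is therefore unique and smooth, with $|D^jt|\lesssim h^{1-j}$ for $j\ge1$. Define
$$g(x)=A(t(x))+\langle V(t(x)),\,x-\Gamma(t(x))\rangle .$$
Differentiation gives $\nabla g(\Gamma(t))=V(t)$, and $|D^jg|\lesssim\varepsilon h^{1-j}$ for $1\le j\le k+1$. Also $|g|\lesssim\varepsilon\ell\lesssim\varepsilon h^{1-s}$.

We check (T2) on the closed $ch$-neighborhood of the curve, with $C_0\lesssim\varepsilon h^{1-s}=J^{-3}$.

If $|x-x'|\le ch$, Taylor's formula on the segment bounds the remainder of order $j$ by $C\varepsilon h^{-k}|x-x'|^{k+1-j}\lesssim\varepsilon h^{1-s}|x-x'|^{s-j}$.

If $|x-x'|>ch$, then (B.2) gives $|g(x)-g(x')|\lesssim\varepsilon(h+|t(x)-t(x')|)\lesssim\varepsilon h^{1-s}|x-x'|^s$. Every other term of a remainder involves a derivative of order $1\le i\le k$, and is at most $C\varepsilon h^{1-i}|x-x'|^{i-j}\lesssim\varepsilon h^{1-s}|x-x'|^{s-j}$. ∎

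Put $M=\lfloor\ell/\varepsilon\rfloor$ and $x_i=\Gamma(i\varepsilon)$ for $0\le i\le M$. Since $\varepsilon=o(h)$, we have $|x_{i+1}-x_i|=(1-o(1))\varepsilon$. Write $\approx$ for equality up to constants and fixed powers of $J$. Then
$$M\gtrsim J^32^{Jd},\qquad M\approx\varepsilon^{-(2-\rho)},\qquad\varepsilon\ell\asymp J^{-s-3}2^{-J(s-d)_+}\approx\varepsilon^\rho.\tag{B.3}$$

### B.2 Moment Matching

For $\sigma\in\{0,1\}$, let $\pi_\sigma$ be the law of $D$ independent $\mathrm{Binomial}(L,1/2)$ variables $\omega_z$, each conditioned to have parity $\sigma$.

**Lemma B.3.** Let $\mu$ be a probability measure, and let $r_1,\dots,r_D$ be supported on disjoint sets $S_1,\dots,S_D$. Suppose that $\mu r_z=0$, $|r_z|\le1/L$ and $\bar nL^2\mu r_z^2\le1/4$. Put $\mu_\omega=(1+\sum_z\omega_zr_z)\mu$. Then
$$\mathrm{TV}\big(\mathbb E_{\pi_0}\mu_\omega^{\otimes\bar n},\ \mathbb E_{\pi_1}\mu_\omega^{\otimes\bar n}\big)\le D2^{-L}.$$

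*Proof.* Condition on which set $S_z$, if any, contains each observation. The law of these labels does not depend on $\omega$, and given the labels the groups are independent. It suffices to bound the expected total variation for each group by $2^{-L}$.

If $S_z$ contains $n_z$ observations, the two mixture densities with respect to $\mu(\cdot\mid S_z)^{\otimes n_z}$ differ by
$$\sum_j(\mathbb E_{\pi_0}\omega_z^j-\mathbb E_{\pi_1}\omega_z^j)\,\mathsf e_j,$$
where $\mathsf e_j$ is the $j$th elementary symmetric polynomial in the observed values of $r_z$. The coefficients vanish for $j<L$, because $\sum_i(-1)^i\binom Li i^j=0$. Otherwise they are at most $L^j$ in absolute value.

The $\mathsf e_j$ are orthogonal, with squared norms $\binom{n_z}j(\mu r_z^2/\mu(S_z))^j$. Also $\mathbb E\binom{n_z}j\le(\bar n\mu(S_z))^j$. The expected squared $L^2$ distance is thus at most $\sum_{j\ge L}4^{-j}$, and Cauchy–Schwarz finishes the proof. ∎

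### B.3 Proof of Theorem 3.2

We first prove $\mathcal R_1\gtrsim_{\log}\bar n^{-1/(2q)}$, which covers all $p\le q$. Under the hypothesis $\sigma=1$, mass is shifted one step along $\Gamma$. It returns through a grid, in a way that the data cannot distinguish from $\sigma=0$.

**Step 1: a convex function on a grid.** Let $G$ be the smallest integer with $G\equiv2\pmod3$ and $G\ge2^{J(s-d)_+/s}$. Put
$$L=2dJ,\qquad\eta=\frac1{64(L+1)},\qquad\tau=\frac\eta{2dG},\qquad\lambda=\frac1J\Big(\frac\eta G\Big)^s .$$
Given weights $|w_z|\le1/8$ on $\mathcal Z=\{0,\dots,G\}^d$, let $\Psi_w$ be the convolution of
$$\xi\mapsto\max_{z\in\mathcal Z}\{\langle z,\xi\rangle-|z|^2/2+w_z\}$$
with a fixed radial mollifier scaled to radius $\eta$. Define the convex function $\psi_w(x)=\lambda\Psi_w(G\sqrt d\,x)$ and the points $y_z=\lambda G\sqrt d\,z$. We call $\xi=G\sqrt d\,x$ the grid coordinate.

Comparing a maximizer $z$ with $z\pm e_i$ shows that $z_i$ is within $3/4$ of the projection of $\xi_i$ onto $[0,G]$. The gradient of the maximum thus has bounded oscillation on unit balls, so $|D^j\Psi_w|\lesssim\eta^{1-j}$ for $j\ge2$. Also $|\nabla\Psi_w|\lesssim G$. Interpolating between integer orders gives
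$$\|\psi_w\|_{C^s(B(0,6))}\lesssim\lambda(G/\eta)^s=1/J.\tag{B.4}$$
The same comparison shows that
$$\psi_w=\lambda w_0\ \text{ near }\{te:t\le-2\},\qquad\psi_w=\lambda dG^2\big(\langle x,e\rangle-\tfrac12\big)+\lambda w_{G\mathbf 1}\ \text{ near }\{te:t\ge2\}.\tag{B.5}$$

If $\xi$ is within $1/8$ of a grid edge $[z,z+e_i]$, only the two endpoints can be maximizers. Indeed, let $z'$ be another node and $z''$ the endpoint nearest to it. Then $|\xi-z'|^2-|\xi-z''|^2\ge|z'-z''|^2-|z'-z''|/4\ge3/4$, which exceeds $2|w_{z'}-w_{z''}|$. Consequently, for $\xi$ within $\eta$ of the edge,
$$\nabla\psi_w=y_z+(y_{z+e_i}-y_z)\,\Theta\big(\xi_i-z_i-\tfrac12+w_{z+e_i}-w_z\big).\tag{B.6}$$
Here $\Theta$ is the distribution function of a marginal of the mollifier. It equals $0$ below $-\eta$ and $1$ above $\eta$.

**Step 2: shifting mass along the curve.** Fix a smooth convex radial function $\Phi$ that vanishes on $B(0,3)$ and equals $|x|^2/2$ plus a constant outside $B(0,4)$. A smooth convex nondecreasing function of $|x|^2$ will do. Fix a smooth $\chi$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t-1/2$ for $t\ge1$, and put $H(x)=\lambda dG^2\chi(\langle x,e\rangle)$. Note that $\lambda G^2\le1/J$. Let
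$$V(t)=\nabla(\Phi+H)(\Gamma(t+\varepsilon))-\nabla\Phi(\Gamma(t)+\varepsilon e)-\nabla H(\Gamma(t)).$$
This expression vanishes when $\varepsilon$ is replaced by $0$. Writing it as an integral over $[0,\varepsilon]$ and using (B.2) gives $|V^{(j)}|\lesssim\varepsilon h^{-j}$. Moreover, $V=0$ on both radial pieces within $B(0,7)$.

Take $g$ from Lemma B.2. Within $B(0,6)$, it equals $0$ near the outgoing radial piece and $A(\ell)$ near the incoming one. By (B.3),
$$|A(\ell)|/\lambda\lesssim\varepsilon\ell/\lambda\lesssim J^{-2}=o(\eta).\tag{B.7}$$

Set $\Phi_\sigma=\Phi(\cdot+\sigma\varepsilon e)+H+\sigma g$. By the choice of $V$, we have $\nabla\Phi_1(x_i)=\nabla\Phi_0(x_{i+1})$.

Near each $x_i$ with $i<M$ there is a bi-Lipschitz map $S_i$ with $S_i(x_i)=x_{i+1}$ and $\nabla\Phi_1=\nabla\Phi_0\circ S_i$. If $|x_i|\le5$, take the translation by $\varepsilon e$. Otherwise take $(\nabla\Phi_0)^{-1}\circ\nabla\Phi_1$, noting that both gradients are locally $o(1)$-Lipschitz perturbations of the identity.

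Let $\nu_0$ be uniform on a sufficiently small ball around $x_0$. Put $\nu_{i+1}=(S_i)_\#\nu_i$ and $\nu=M^{-1}\sum_{i<M}\nu_i$. These measures are absolutely continuous. Since $\nabla\Phi_0=y_{G\mathbf 1}$ near $x_0$ and $\nabla\Phi_0=y_0$ near $x_M$, telescoping gives
$$(\nabla\Phi_1)_\#\nu-(\nabla\Phi_0)_\#\nu=M^{-1}(\delta_{y_0}-\delta_{y_{G\mathbf 1}}).\tag{B.8}$$
All but $o(M)$ of the $x_i$ lie outside $B(0,5)$, where $|\nabla\Phi_1(x_i)-\nabla\Phi_0(x_i)|\ge\varepsilon/2$. If the initial ball is small enough, it follows that
$$\|\nabla\Phi_1-\nabla\Phi_0\|_{L^1(\nu)}\ge\varepsilon/8.\tag{B.9}$$

**Step 3: the potentials.** Partition $\mathcal Z$ into
$$\begin{aligned}\mathcal I&=\{z_1=0\}\cup\{z_1<G,\ z_2\equiv0\bmod3\},\\ \mathcal O&=\{z_1=G\}\cup\{z_1>0,\ z_2\equiv2\bmod3\},\\ \mathcal S&=\{0<z_1<G,\ z_2\equiv1\bmod3\}.\end{aligned}$$
Let $D=|\mathcal S|\asymp G^d$. Each $z\in\mathcal S$ has neighbors $z^-=z-e_2\in\mathcal I$ and $z^+=z+e_2\in\mathcal O$. For $\omega\in\{0,\dots,L\}^{\mathcal S}$ with all entries of parity $\sigma$, set
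$$w_z=\begin{cases}\sigma\big(A(\ell)/\lambda+\tau\langle z,\mathbf 1\rangle\big),&z\in\mathcal I,\\ \sigma\tau\big(\langle z,\mathbf 1\rangle-dG\big),&z\in\mathcal O,\\ (8\omega_z+4)\eta,&z\in\mathcal S.\end{cases}$$
By (B.7), $|w_z|\le\eta$ on $\mathcal I\cup\mathcal O$, and $|w_z|\le1/8$ everywhere. Let $\zeta$ be a fixed smooth cutoff, equal to $1$ on $B(0,5)$ and $0$ outside $B(0,6)$. Define
$$\varphi_{\sigma,\omega}=\Phi(\cdot+\sigma\varepsilon e)+\zeta\psi_w+(1-\zeta)(H+\sigma g).$$

On $\{|x|<5\}$ this is a sum of convex functions. On $\{|x|>9/2\}$, by (B.4) and Lemma B.2, its gradient is locally an $o(1)$-Lipschitz perturbation of the identity. It is therefore convex on $\mathbb R^d$, and $\|\varphi_{\sigma,\omega}\|_{C^s(B(0,R))}\lesssim R^2$.

It equals $\psi_w$ on $B(0,2)$. Since $\lambda w_0=\sigma A(\ell)$ and $w_{G\mathbf 1}=0$, (B.5) shows that it equals $\Phi_\sigma$ near $\Gamma$. We take the initial ball in Step 2 so small that this holds on a neighborhood of the support of $\nu$, for every $\omega$.

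**Step 4: the source.** Put $\kappa=1/(4MD)$. For each $z\in\mathcal S$, choose two lattice paths with nondecreasing coordinates:

- a path from $0$ to $z^-$ in $\mathcal I$, moving first in the face $z_1=0$ and then along $e_1$;
- a path from $z^+$ to $G\mathbf 1$ in $\mathcal O$, moving first along $e_1$ and then in the face $z_1=G$.

Let $P$ be the sum of the following measures. All balls and cylinders are described in grid coordinates, have radius $\eta$, and carry uniform mass.

(a) The measure $\nu/4$.

(b) For each chosen path and each of its edges, mass $\kappa/\tau$ on the cylinder with that edge as its axis.

(c) For each $z\in\mathcal S$ and $1\le j\le L$, mass $2\kappa$ on the ball centered at $z+(-1)^j(\tfrac12+8j\eta)e_2$.

(d) For each $z\in\mathcal S$, mass $1/(12D)$ on each of the balls centered at $z^-$, $z$ and $z^+$.

(e) The remaining mass on the ball centered at $0$.

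Parts (a) and (d) have mass $1/4$ each. Parts (b) and (c) have total mass $O(JG^2/M)$. This is $o(1)$, by (B.3) and $G^2\lesssim2^{2J}\le2^{Jd}$. So $P$ is an absolutely continuous probability measure, and it does not depend on $(\sigma,\omega)$.

**Step 5: the target.** Let $\bar Q=(\nabla\varphi_{0,0})_\#P$. We compare the image of each part under $\nabla\varphi_{\sigma,\omega}$ with its image under $\nabla\varphi_{0,0}$.

By (B.8), part (a) transfers mass $\sigma D\kappa$ from $y_{G\mathbf 1}$ to $y_0$.

On a cylinder in (b), the argument of $\Theta$ in (B.6) is uniform on $[-\frac12+\sigma\tau,\frac12+\sigma\tau]$. The only effect of this shift is to transfer mass $\sigma\kappa$ from the image of the first endpoint to that of the second. Summing along the paths, for each $z\in\mathcal S$ mass $\sigma\kappa$ goes from $y_0$ to $y_{z^-}$, and mass $\sigma\kappa$ goes from $y_{z^+}$ to $y_{G\mathbf 1}$.

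On the $j$th ball in (c), the argument of $\Theta$ is within $2\eta$ of $(-1)^j(8j-8\omega_z-4)\eta$. The ball is therefore sent to $y_z$ if $j\le\omega_z$. Otherwise it is sent to $y_{z^-}$ for odd $j$ and to $y_{z^+}$ for even $j$. Hence $y_z$ gains $2\kappa\omega_z$, while $y_{z^-}$ and $y_{z^+}$ lose
$$2\kappa\lceil\omega_z/2\rceil=\kappa(\omega_z+\sigma)\qquad\text{and}\qquad2\kappa\lfloor\omega_z/2\rfloor=\kappa(\omega_z-\sigma).$$

A ball in (d) or (e) centered at a node $z'$ is always sent to $y_{z'}$.

When these changes are added, every term containing $\sigma$ cancels:
$$(\nabla\varphi_{\sigma,\omega})_\#P=\bar Q+\kappa\sum_{z\in\mathcal S}\omega_z\big(2\delta_{y_z}-\delta_{y_{z^-}}-\delta_{y_{z^+}}\big).\tag{B.10}$$

**Step 6: testing.** Suppose $N\le n$. The triples in (B.10) are disjoint, and each of their points has $\bar Q$-mass at least $1/(12D)$. So (B.10) has the form of Lemma B.3, with $|r_z|\le6/M$ and $\bar Qr_z^2\le72D\kappa^2$. The lemma applies provided that
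$$\bar n\le n_J:=\frac{DM^2}{18L^2},$$
and it gives total variation at most $D2^{-L}=o(1)$.

Suppose instead $n\le N$. Change the masses in (d) by $-2\kappa\omega_z$ at $z$ and by $+\kappa\omega_z$ at $z^\pm$. The target is now exactly $\bar Q$ for all $(\sigma,\omega)$, and Lemma B.3 applies to the sources with the same bounds.

In both cases the source dominates $\nu/4$, and the true map equals $\nabla\Phi_\sigma$ on the support of $\nu$. Apply (B.1) to $\mathcal L_\sigma=\|\hat T-\nabla\Phi_\sigma\|_{L^1(\nu)}$ and the two mixtures. By (B.9), $\mathcal R_1\gtrsim\varepsilon$.

By (B.3) we have $G^s\approx\varepsilon^{-\rho}$, so $D\approx\varepsilon^{-\rho\gamma}$ and
$$n_J\approx\varepsilon^{-\rho\gamma-2(2-\rho)}=\varepsilon^{-2q}.$$
Choose the smallest $J$, above a fixed large constant, with $n_J\ge\bar n$. Then $J\lesssim\log\bar n$ and $\varepsilon\gtrsim_{\log}\bar n^{-1/(2q)}$.

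**Step 7: the case $p>q$.** Let $\chi_0$ be smooth and convex, with $\chi_0'=0$ on $(-\infty,0]$ and $\chi_0'=1$ on $[1,\infty)$. Put $\varphi_\sigma(x)=\chi_0(\langle x,e_1\rangle-3\sigma)$ and $\kappa_0=c\bar n^{-1/2}$ with $c$ small. Place uniform mass on small balls around $-e_1$, $2e_1$ and $5e_1$. The two maps differ by $e_1$ on the middle ball.

If $N\le n$, use the masses $(\frac12,\kappa_0,\frac12-\kappa_0)$ under both hypotheses. Otherwise use $(\frac12-\sigma\kappa_0,\kappa_0,\frac12-\kappa_0+\sigma\kappa_0)$, which keeps the target fixed. The distribution that varies has $\chi^2$ divergence $O(\kappa_0^2)$. Hence (B.1) gives $\mathcal R_p\gtrsim\kappa_0^{1/p}\asymp\bar n^{-1/(2p)}$. ∎

### B.4 Proof of Theorem 3.5 and Sharpness of Proposition 4.2

Apply Lemma B.2 with $V(t)=\Gamma(t+\varepsilon)-\Gamma(t)$, and put $\varphi_\sigma=|x|^2/2+\sigma g$. Both gradients are $o(1)$-Lipschitz perturbations of the identity, and $\nabla\varphi_1(x_i)=x_{i+1}$.

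Let $\nu_0$ be uniform on a small ball around $x_0$, and let $\nu_{i+1}=(\nabla\varphi_1)_\#\nu_i$. If the ball is small enough, $|\nabla\varphi_1-\nabla\varphi_0|\ge\varepsilon/2$ on the support of $\nu_i$ for each $i<M$.

Take probability weights $p_i\propto\sin^2(\pi i/M)$ for $0<i<M$, and set $P^{(j)}=\sum_ip_i\nu_{i+j}$ for $j=-1,0,1$. With $p_0=p_M=0$, we have $\sum_i(\sqrt{p_{i+1}}-\sqrt{p_i})^2\lesssim M^{-2}$. So $P^{(\pm1)}$ is within Hellinger distance $O(1/M)$ of $P^{(0)}$.

With source $P^{(0)}$, the two targets are $P^{(0)}$ and $P^{(1)}$. Their total variation is $O(1/M)$, where $1/M\approx\varepsilon^{2-\rho}$, while the maps are at $L^1$ distance at least $\varepsilon/2$. This proves the sharpness claim in Proposition 4.2.

For $N\le n$, the same pair and (B.1) give risk $\gtrsim\varepsilon$ whenever $\bar n\le cM^2$. For $n\le N$, use the pairs $(P^{(0)},\varphi_0)$ and $(P^{(-1)},\varphi_1)$. They have the same target, and we measure the loss on $P^{(0)}\wedge P^{(-1)}$, which has mass $1-o(1)$. Choosing $J$ as in Step 6 and using (B.3) proves Theorem 3.5. ∎
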